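# When to Stop in MDPs with Options: The Error Tolerance of Nested Value Iteration and a Counterexample for FSUCRL

Claude

*Autonomous unpublished manuscript*

## Abstract

FSUCRL learns with options through three nested loops: an inner value iteration per option, an outer value iteration, and a sequence of episodes. We study the limits of their stopping rules.

For the inner loop, suppose that the planning model has diameter at most $D$ and mean option durations at least $\tau>1$. Damping enforces the second condition. For fixed $\tau$ and worst-case inner errors, the outer iterates have span $O(D)$ for every $D$ if and only if any $k$ consecutive tolerances sum to $O(\sqrt k)$. The existing analysis asks for summable tolerances. As $D\to\infty$, we also find the exact worst-case weight of past errors as a function of their age. It is attained by a directed cycle, and a constant tolerance $\varepsilon$ gives worst-case span $(1+o(1))\varepsilon D^2/(16(\tau-1))$.

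For the outer loop, no deterministic rule that sees only approximate option values can certify the bias span. This answers a question of Fruit et al. for such rules. For the episodes, we give a deterministic three-state MDP on which FSUCRL, with its published episode rule, has linear regret infinitely often.

## 1 Introduction

Regret bounds for optimistic algorithms in average-reward problems rely on one structural fact: the iterates of value iteration have span at most the diameter [4, 5]. With options [2, 3], the Bellman operator may itself have to be computed iteratively. This happens in FSUCRL, the algorithm of Fruit, Pirotta, Lazaric and Brunskill [1], which avoids prior knowledge about options by turning each one into an irreducible Markov chain. Its nested extended value iteration (EVI) solves these chains to tolerance $\varepsilon_j$ at outer iteration $j$. Theorem 2 of [1] bounds the span of the iterates by $D+\sum_j\varepsilon_j$, so every error is charged forever. The same paper asks whether some stopping condition can control the gap between this span and that of the optimal bias.

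Earlier work on inexact iterations mostly concerns residuals. Bravo et al. [8] extend the bound of Cominetti et al. [7] for averaged nonexpansive maps to inexact evaluations. They assume a bound on the orbit, which they obtain from a bounded domain or range, or from summable errors. Lee and Ryu [9] give optimal rates for exact average-reward value iteration, and Lee [10] obtains a strong residual bound under errors for a different outer iteration. These results do not determine how large the iterates of nested EVI can become. For uncontrolled chains, the biased cycle is the standard example whose mixing time is quadratic in its hitting time (see e.g. [13]).

In this paper we show that, when mean durations exceed one, no controlled model forgets errors asymptotically more slowly than the cycle. We obtain matching bounds up to universal constants for all parameters (Thm. 1) and the exact profile for large diameters (Thm. 2). We then answer the question on stopping conditions negatively for black-box rules (Thm. 3). Finally, we show that the regret bound of [1, Thm. 1] does not hold for the episode rule published there (Thm. 4).

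## 2 Preliminaries

**Planning with options.** A planning model has finitely many states and options. An option $o\in\mathcal O_s$ starts in $s$ and has a reward rate $r_o\in[0,1]$, an inverse mean duration $\mu_o\in[0,1]$ and an exit distribution $b_o$. The outer operator is

$$Lv(s)=v(s)+\max_{o\in\mathcal O_s}\big\{r_o+\mu_o\,(b_o^{\mathsf T}v-v(s))\big\}.\tag{1}$$

We call the term in braces the *option value*. The optimistic operator of [1, Eq. 7] has this form, with one option for each choice of vertices of the confidence polytopes.

Eq. 1 is the Bellman operator of the MDP with rewards $r_o$ and transitions $(1-\mu_o)\delta_s+\mu_ob_o$. Its diameter is the largest, over pairs of states, of the minimal expected travel time. When the confidence sets contain the true parameters, it is at most the diameter $D_{\mathcal O}$ of [1].

**Assumption 1.** *The diameter is at most $D$ and $\mu_o\le1/\tau$ for all $o$, where $1<\tau\le D$.*

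The condition on $\mu_o$ can always be enforced with $\tau=2$ by using $(I+L)/2$. This halves the gain, doubles the diameter, and leaves the bias and the greedy options unchanged. We write

$$q=1/\tau,\qquad W=\frac{D^2}{\tau-1}.$$

**Inexact inner loops.** At iteration $j$, each option value is computed within $\varepsilon_j/2$ [1, Eqs. 25 and 28]. A *run* is any sequence

$$v_0=0,\qquad v_{j+1}=Lv_j+e_j,\qquad\|e_j\|_\infty\le\varepsilon_j/2.\tag{2}$$

Let $\mathrm{sp}(v)=\max v-\min v$. We denote by $B_j$ the supremum of $\mathrm{sp}(v_j)$ over all runs and all models satisfying Asm. 1. We also set

$$\Lambda(k,i)=\sum_{k\le t<i}\varepsilon_t,\qquad\Lambda^*(x)=\sup_{i\ge0}\Lambda(i,i+\lceil x\rceil).$$

The convergence proof in [1] allows arbitrary initial vectors in the inner loop. With that freedom, essentially all errors in Eq. 2 can occur.

**Lemma 1.** *Let $\alpha\in(0,1)$. Any planning model with all $\mu_o\in(0,1)$ comes from an MDP with options, with singleton confidence sets, in which a suitable initial vector makes the inner loop return any prescribed error of size at most $(1-\alpha)\varepsilon_j/2$.*

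Our upper bounds hold for every initialization. Our lower bounds concern Eq. 2, and we do not claim them for inner loops always started at zero.

**Known facts.** The operator $L$ is monotone, commutes with adding constants, and is nonexpansive in span. There are a gain $\rho\in[0,1]$ and a bias $h$ with $Lh=h+\rho\mathbf 1$, and every $v$ satisfies $\min(Lv-v)\le\rho\le\max(Lv-v)$ [6]. The argument of [4, 5] gives

$$\mathrm{sp}(v)\le D\max(Lv-v)\le D\big(1+\mathrm{sp}(Lv-v)\big).\tag{3}$$

Indeed, rewards are nonnegative, so one step of any policy raises $v$ by at most $\max(Lv-v)$ in expectation. It suffices to travel from a minimizer of $v$ to a maximizer. In particular $\mathrm{sp}(h)\le D$.

We also use the following result of [7]. If $T$ is nonexpansive on a normed space, $x^*$ is a fixed point, and $x_{k+1}=(1-q)x_k+qTx_k$, then

$$\|Tx_k-x_k\|\le\frac{2\|x_0-x^*\|}{\sqrt{\pi kq(1-q)}}.$$

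Under Asm. 1, $I+\tau(L-I)$ is a Bellman operator. Applying the result to it, modulo constant vectors, gives

$$\mathrm{sp}(L^{k+1}v-L^kv)\le\frac{2\,\mathrm{sp}(v-h)}{\sqrt{\pi k(\tau-1)}}.\tag{4}$$

## 3 Comparing the Iterates at Two Times

Fix a run and shift each $e_j$ by a constant so that $0\le e_j\le\varepsilon_j$. This does not change any span. Let $\bar Lu=L(u+h)-h-\rho\mathbf 1$. This is a Bellman operator with the same transitions as $L$, with rewards

$$c_o=r_o-\rho+\mu_o(b_o^{\mathsf T}h-h(s)),$$

and with $\bar L0=0$. Set $u_i=0$ for $i\le0$, and set $e_i=0$ and $\varepsilon_i=0$ for $i<0$. Define $u_{i+1}=\bar Lu_i+e_i$. Nonexpansiveness gives $\mathrm{sp}(v_j-h-u_j)\le\mathrm{sp}(h)$, so

$$|\mathrm{sp}(v_j)-\mathrm{sp}(u_j)|\le2D.\tag{5}$$

We study $\psi(i,k)=\max(u_i-u_k)$. We call $i$ and $k$ the two *clocks* and $i-k$ their *lag*.

### 3.1 Restarting the Clocks

The diameter converts a difference between two states into a difference between two times.

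**Lemma 2.** *Let $J=\min(i,k)$ and $d=\lfloor D/2\rfloor$. There is a random integer $H\ge0$ with $\mathbb EH\le D$ such that*

$$\psi(i,k)\le\max u_i-\min u_k\le\Lambda(J-d,i)+2D+\mathbb E\,\psi(J-d,J-H).$$

The proof aims at a state that is best $d$ steps into the trip. With probability bounded away from zero, the new lag $H-d$ is then at most about $D/2$ in absolute value.

### 3.2 Letting the Lag Diffuse

The holding times in Eq. 1 are random, so the lag can also close by chance.

**Lemma 3.** *Let $G_1,\dots,G_n$ be independent geometric variables on $\{1,2,\dots\}$ with mean $\tau$. Let each $G'_r$ have the same law and be independent of $(G_l,G'_l)_{l<r}$. With $X=\sum_rG_r$ and $Y=\sum_rG'_r$,*

$$\psi(i,k)\le\mathbb E\big[\Lambda(i-X,i)+\psi(i-X,k-Y)\big].$$

Independent clocks give $\mathrm{Var}(Y-X)=2n\tau(\tau-1)$, while the sharp result requires twice as much. Reflecting a whole block of holding times at once would violate the independence condition, because the second controller would learn about its own future delays. We therefore reflect with a delay of one block.

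**Lemma 4.** *For every $\gamma>0$ there is a coupling as in Lem. 3, depending only on $\gamma$ and $\tau$, for which $Z=Y-X$ is symmetric and $\mathrm{Var}\,Z\ge4(1-\gamma)n\tau(\tau-1)$.*

Random walks on pairs of iteration indices appear in [7, 8]. Reflection coupling is due to Lindvall and Rogers [11], and sharp one-dimensional comparisons in terms of the diameter are known for heat flow on manifolds [12]. The additional ingredients here are the half-diameter restart and the delayed reflection, which make such a comparison possible for controlled, non-reversible dynamics.

## 4 Theoretical Analysis

We first give the order of the worst-case span for all parameters.

**Theorem 1.** *For all $1<\tau\le D$ and every tolerance schedule,*

$$\max\Big\{\frac D2,\ \frac{\Lambda^*(W)}{160}\Big\}\le\sup_jB_j\le3D+12\,\Lambda^*(W).$$

*If $\varepsilon_j\to0$, then $\mathrm{sp}(v_{j+1}-v_j)\to0$ in every run on a model satisfying Asm. 1.*

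**Comparison to the summable bound.** The sum of all tolerances in [1, Thm. 2] is replaced by a sum over $\lceil W\rceil$ consecutive ones, and no window of smaller order works. At a given diameter, longer options shorten this window. A learner that does not know $D$ needs one schedule for all diameters. Taking $D=\sqrt{k(\tau-1)}$ in Thm. 1 characterizes these schedules.

**Corollary 1.** *Fix $\tau>1$. A schedule satisfies $\sup_jB_j=O(D)$ if and only if $\Lambda^*(k)=O(\sqrt k)$. For $\varepsilon_j=(j+1)^{-a}$, the worst-case span is $\Theta(D)$ if $a\ge1/2$, and $\Theta(D^{2-2a})$ if $0\le a<1/2$.*

Under Asm. 1, the schedule $\varepsilon_j=(j+1)^{-1/2}$ thus keeps the span $O(D)$, and the stopping test of [1] is met in finite time. We do not claim that the iterates themselves converge.

**The exact profile.** Let $\vartheta$ be the exit time of a standard Brownian motion from $(-\frac14,\frac14)$. Then $\mathbb E\vartheta=1/16$ and, for $t>0$,

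$$\Phi(t):=\mathbb P(\vartheta>t)=\frac4\pi\sum_{k\ge0}\frac{(-1)^k}{2k+1}\,e^{-2\pi^2(2k+1)^2t}.$$

**Theorem 2.** *For all $\tau>1$ and $\delta>0$ there are $C$ and $D_0$, depending only on $\tau$ and $\delta$, with the following property. For every $D\ge D_0$, every schedule bounded by $\bar\varepsilon$, and every $j$,*

$$\Big|B_j-\sum_{i=0}^{j-1}\varepsilon_{j-1-i}\,\Phi(i/W)\Big|\le\delta\,\bar\varepsilon\,W+CD.$$

*The lower bound holds on a directed cycle with one option per state. In particular, for fixed $\tau$ and a fixed constant tolerance $\varepsilon>0$,*

$$\sup_jB_j=(1+o(1))\,\frac{\varepsilon D^2}{16(\tau-1)}\qquad\text{as }D\to\infty.$$

**Comparison to the diameter bound.** The vector $v_j$ is the optimal $j$-step value of an MDP whose rewards have a time-varying, state-dependent part. Thm. 2 is therefore a sharp time-varying counterpart of the span bound of [4], with no dependence on the number of states or options.

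**Consequence for Markov chains.** Fix $\tau>1$ and $t>0$. Let $P$ have holding probabilities at least $1-1/\tau$ and expected hitting times at most $D$. Then, uniformly over such chains as $D\to\infty$,

$$\max_{x,y}\big\|P^{\lceil tW\rceil}(x,\cdot)-P^{\lceil tW\rceil}(y,\cdot)\big\|_{\rm TV}\le\Phi(t)+o(1).$$

To see this, take zero rewards and unit tolerances only at ages $i\in[(t-\gamma)W,tW]$. At age $i$ use the error $\mathbf 1_A-\frac12$, where $A$ attains the total variation distance at time $i$. This distance is nonincreasing in $i$, so Thm. 2 gives the bound $\Phi(t-\gamma)+o(1)$. Then let $\gamma\to0$.

**Stopping conditions for the bias span.** Appendix C.4 of [1] shows that the residual does not control $\mathrm{sp}(v_j)-\mathrm{sp}(h)$ and asks whether another condition does. A rule that reads the exact parameters can compute $h$ directly, so we consider rules that use the model only through the inner loops.

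A *black-box rule* is a deterministic procedure that knows the states, the options and $D$. It sees the iterates and the returned option values. It may also request option values at other vectors, with any positive tolerances. It is *$\eta$-valid* if, for every model satisfying Asm. 1 with $\tau=2$ and all admissible errors, it halts after finitely many evaluations and returns an iterate $v_J$ with $\mathrm{sp}(Lv_J-v_J)\le\eta$.

**Theorem 3.** *Every run satisfies $\mathrm{sp}(v_j)\le2\,\mathrm{sp}(h)+\Lambda(0,j)$. Conversely, let all $\varepsilon_j$ be positive, let $\eta\in(0,1)$, and let $U,V\ge1$. For every $\eta$-valid black-box rule, there are a four-state model, whose bias is unique up to a constant, and admissible errors such that*

$$\mathrm{sp}(h)\le(1+\eta)U,\qquad\mathrm{sp}(v_J)\ge2(1-\eta)U+\min\{(1-\eta)\Lambda(0,J),\,V\}.$$

For $\eta<1/3$, the excess $\mathrm{sp}(v_J)-\mathrm{sp}(h)$ is therefore unbounded, however small the tolerances are. As $\eta\to0$, no such rule improves on the bound that already holds at every iteration. The proof uses the discontinuity of the bias at a tie, which also underlies impossibility results for estimating its span from samples [14].

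## 5 A Counterexample for the Episode Rule

FSUCRL estimates exit distributions from option counts [1, Eq. 6b], but ends an episode only when a primitive state-action count doubles [1, Fig. 2]. These counts can be far apart when options share actions.

Consider a deterministic MDP with states $x,y,z$. The only action in $y$ leads to $x$ with reward $1$, and the only action in $z$ leads to $x$ with reward $0$. From $x$, action $a_y$ leads to $y$ with reward $0$, and action $a_z$ leads to $z$ with reward $1/2$. There are three options. Each terminates in $y$ and $z$ and continues in $x$.

| Option | Path | Total reward |
|---|---|---|
| $o_1$ | $y\to x\to z$ | $3/2$ |
| $o_2$ | $z\to x\to y$ | $0$ |
| $o_3$ | $z\to x\to z$ | $1/2$ |

The MDP is communicating, and Asm. 1 and 2 of [1] hold. Alternating $o_1$ and $o_2$ gives the best gain over options, $\rho^*_{\mathcal O}=3/8$. As in [1], the regret $\Delta(n)$ after $n$ decisions is $T_n\rho^*_{\mathcal O}$ minus the reward collected, where $T_n=2n$.

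**Theorem 4.** *Run FSUCRL on this instance with the episode rule of [1, Fig. 2], with any fixed confidence level and any positive constants in [1, Eq. 6], and with planning error tending to zero. Then*

$$\limsup_{n\to\infty}\frac{\Delta(n)}{T_n}\ge\frac1{24}.$$

**Comparison to the published bound.** Theorem 1 of [1] gives $\widetilde O(\sqrt{T_n})$ on this instance, so it cannot hold for the algorithm as written. Its proof (App. D.5 and D.6) uses that the time spent in an option at most doubles during an episode. Here both primitive pairs of $o_3$ are also used by the optimal policy, so a single retrial of $o_3$ lasts a constant fraction of the elapsed time. Ending episodes also when an option count doubles removes this mechanism. We have not re-derived the regret bound for that variant.

## 6 Conclusions

When mean durations are at least $\tau>1$, nested EVI remembers its errors for about $D^2/(\tau-1)$ iterations, and the directed cycle is asymptotically the worst model. For worst-case inner errors, tolerances can be relaxed from summable to $j^{-1/2}$, but to no slower power, without losing a span of order $D$. The bias span cannot be certified by a deterministic black-box rule. Finally, the sharing of primitive samples between options makes FSUCRL's published episode rule insufficient for sublinear regret.

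## A Auxiliary Results and Proofs

### A.1 Proof of Lemma 1

Give option $o$ its own initial action, two private inner states $x,x'$, and reward $r_o$ at every step. The first step leads to $x$ with a small probability, and otherwise leads to $x'$ or terminates. The option terminates one step after $x$, and a geometric time after $x'$. The terminal state is drawn from $b_o$. Since $1/\mu_o>1$, the probabilities can be chosen so that the mean duration is $1/\mu_o$ and $x$ has stationary mass $p\le\alpha/2$ in the irreducible chain $P'$ of the option.

Let $\nu$ be the stationary law of $P'$. The inner loop has a reward vector $\zeta$ for which $\nu^{\mathsf T}\zeta$ is the option value. It iterates $w\mapsto\zeta+P'w$ until the increment has span at most $\varepsilon_j$, and returns the midpoint of the increment's range.

For $|\lambda|\le\varepsilon_j$, let $f=\lambda(\mathbf 1_x-p\mathbf 1)$. Since $\nu^{\mathsf T}f=0$, the Poisson equation

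$$\zeta+P'w-w=(\nu^{\mathsf T}\zeta)\mathbf 1+f$$

has a solution $w$. Started there, the loop stops at once with error $\lambda(1/2-p)$. ∎

### A.2 Proof of Lemma 2

Since $\bar L0=0$ and $0\le e_t\le\varepsilon_t$, we have $\max u_{t+1}\le\max u_t+\varepsilon_t$ and $\min u_{t+1}\ge\min u_t$. Let $z$ maximize $u_{J-d}$ and let $y$ minimize $u_J$. Then

$$\max u_i-\min u_k\le\Lambda(J-d,i)+u_{J-d}(z)-u_J(y).$$

Follow a fastest policy from $y$ to $z$, with options $o_t$ and hitting time $H$. Since $u_{t+1}\ge\bar Lu_t$, optional stopping gives

$$u_J(y)\ge\mathbb E\Big[\sum_{t<H}c_{o_t}+u_{J-H}(z)\Big].$$

The bias terms in $c$ telescope, so

$$\mathbb E\sum_{t<H}c_{o_t}=\mathbb E\sum_{t<H}(r_{o_t}-\rho)+h(z)-h(y)\ge-2D.$$

Finally, $u_{J-d}(z)-u_{J-H}(z)\le\psi(J-d,J-H)$. ∎

### A.3 Proof of Lemma 3

Write $\bar L=(1-q)I+qT$. Here $T$ is the Bellman operator with rewards $\tau c_o$ and transitions $p_o=\tau\mu_ob_o+(1-\tau\mu_o)\delta_s$. Unrolling $u_t=(1-q)u_{t-1}+qTu_{t-1}+e_{t-1}$ gives, for a geometric $G$ with mean $\tau$,

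$$\mathbb E\,Tu_{t-G}\le u_t\le\mathbb E\,Tu_{t-G}+\mathbb E\Lambda(t-G,t).\tag{6}$$

Let $I_r=i-\sum_{l\le r}G_l$ and $K_r=k-\sum_{l\le r}G'_l$. Fix a state $s_0$. For $r=1,\dots,n$, let $o_r$ attain the maximum in $Tu_{I_r}(s_{r-1})$, and draw $s_r\sim p_{o_r}$ with fresh randomness.

The variable $G_r$ is independent of $(I_{r-1},s_{r-1})$. Applying the upper bound in Eq. 6 at each step gives

$$u_i(s_0)\le\mathbb E\Big[\tau\sum_rc_{o_r}+u_{I_n}(s_n)+\Lambda(I_n,i)\Big].$$

By hypothesis, $G'_r$ is independent of $(K_{r-1},s_{r-1})$. The lower bound in Eq. 6, with the possibly suboptimal option $o_r$, gives

$$\mathbb E\,u_{K_{r-1}}(s_{r-1})\ge\mathbb E\,Tu_{K_r}(s_{r-1})\ge\mathbb E\big[\tau c_{o_r}+u_{K_r}(s_r)\big].$$

Hence $u_k(s_0)\ge\mathbb E[\tau\sum_rc_{o_r}+u_{K_n}(s_n)]$. Subtract the two bounds and maximize over $s_0$. ∎

### A.4 Proof of Lemma 4

Let $Q$ be the quantile function of a sum of $m$ independent geometric variables with mean $\tau$. Couple two vectors $A,A'$, each made of $m$ such variables, so that their sums are $|A|=Q(\omega)$ and $|A'|=Q(1-\omega)$, with $\omega$ uniform on $(0,1)$.

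The difference $|A'|-|A|$ is symmetric. By the central limit theorem, the standardized quantiles converge pointwise to the Gaussian ones. Fatou's lemma then gives

$$\mathrm{Var}(|A'|-|A|)\ge(4-o(1))\,m\tau(\tau-1)\qquad\text{as }m\to\infty.$$

Take independent copies $(A_l,A'_l)$ for $l=0,\dots,m$, and let $n=m^2$. Define $G$ by concatenating $A_0,\dots,A_{m-1}$, and $G'$ by concatenating $A'_1,\dots,A'_m$. The entries of $G$ are independent. An entry of $A'_l$ is independent of the earlier entries of $A'_l$ and of all pairs with index below $l$. These include all earlier entries of $G$ and $G'$, as Lem. 3 requires. Moreover,

$$Z=(|A'_m|-|A_0|)+\sum_{l=1}^{m-1}(|A'_l|-|A_l|)$$

is a sum of independent symmetric terms. Its variance is at least $(4-o(1))m^2\tau(\tau-1)$, so it suffices to take $m$ large. ∎

## B Proof of Theorem 1

**Step 1 (Upper bound).** Let $k=6\lceil W\rceil$. Since $2/\sqrt{6\pi}<1/2$, Eqs. 3 and 4 give

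$$\mathrm{sp}(L^kv)\le D+\tfrac12\mathrm{sp}(v-h)\le\tfrac32D+\tfrac12\mathrm{sp}(v).$$

By nonexpansiveness, $\mathrm{sp}(v_{j+k}-L^kv_j)\le6\Lambda^*(W)$. Therefore

$$\mathrm{sp}(v_{j+k})\le\tfrac32D+\tfrac12\mathrm{sp}(v_j)+6\Lambda^*(W).$$

Nonexpansiveness also gives $\mathrm{sp}(v_j-h)\le\mathrm{sp}(h)+\Lambda(0,j)$, and so

$$\mathrm{sp}(v_j)\le2\,\mathrm{sp}(h)+\Lambda(0,j).\tag{7}$$

For $j<k$ this is at most $2D+6\Lambda^*(W)$. The upper bound follows by induction.

**Step 2 (Termination).** The map $L-I$ is 2-Lipschitz in span. For any $1\le k\le j$, Eq. 4 thus gives

$$\mathrm{sp}(Lv_j-v_j)\le\frac{2\,\mathrm{sp}(v_{j-k}-h)}{\sqrt{\pi k(\tau-1)}}+2\Lambda(j-k,j).\tag{8}$$

If $\varepsilon_j\to0$, the spans are bounded by Step 1. Let $j\to\infty$ and then $k\to\infty$. The residual tends to zero, and so does $\mathrm{sp}(v_{j+1}-v_j)$.

**Step 3 (Lower bound).** Take two states with rates $0$ and $1$, each exiting to the other with $\mu_o=1/D$. Without errors, $\mathrm{sp}(v_j)\to D/2$.

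Next take the directed cycle on $S=\lfloor qD\rfloor+1\ge2$ states, with $r_o=0$ and $\mu_o=q$. Its diameter is $(S-1)\tau\le D$. With $N_i\sim\mathrm{Bin}(i,q)$,

$$v_j(s)=\sum_{i<j}\mathbb E\,e_{j-1-i}\big((s+N_i)\bmod S\big).\tag{9}$$

For $i\le W/40$, set $e_{j-1-i}(s)=\frac12\varepsilon_{j-1-i}\cos(2\pi(s-qi)/S)$. Set the other errors to zero. Since $Wq(1-q)=q^2D^2\le S^2$,

$$\mathbb E\cos\big(2\pi(N_i-qi)/S\big)\ge1-2\pi^2i/W\ge\tfrac12.$$

The entries of $v_j$ sum to zero, so $\mathrm{sp}(v_j)\ge v_j(0)\ge\frac14\sum_{i\le W/40}\varepsilon_{j-1-i}$. Forty windows of this length cover any window of length $\lceil W\rceil$. Taking the supremum over $j$ gives $\Lambda^*(W)/160$. ∎

## C Proof of Theorem 2

Fix $\gamma\in(0,1/4)$ and take $n,X,Y,Z$ from Lem. 4. Let $\sigma^2=\mathrm{Var}\,Z$ and $a=(\frac12+2\gamma)D$. Asymptotic notation refers to $D\to\infty$, with constants and rates depending only on $\tau$ and $\gamma$.

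**Step 1 (The clock process).** Start at $(I,K)=(j,j)$. There are two kinds of move:

- A *restart* moves to $(J-d,J-H)$, as in Lem. 2.
- A *diffusion step* moves to $(I-X,K-Y)$, with a fresh copy of $(X,Y)$.

The first move is a restart. The process stops when a move makes the lag zero, or when a diffusion step changes its sign. Otherwise it restarts if $|I-K|>a$ and diffuses if $|I-K|\le a$.

Let $R$ and $N$ count the restarts and the diffusion steps. Let $(I_{\rm end},K_{\rm end})$ be the final pair and $\Theta=j-I_{\rm end}$. Steps 2 and 3 show that the process stops almost surely. Since $\psi$ is bounded on clocks at most $j$, iterating Lem. 2 and 3 gives

$$\mathrm{sp}(u_j)\le\mathbb E\Lambda(j-\Theta,j)+2D\,\mathbb ER+\mathbb E\psi(I_{\rm end},K_{\rm end}).\tag{10}$$

**Step 2 (Number of diffusion steps).** Multiply the lag increment of each diffusion step by the sign of the lag before it. Since $Z$ is symmetric, the resulting variables are independent copies of $Z$. Extend them beyond the stopping time, and let $\Sigma_l$ be their partial sums. Define

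$$N^*=\min\{l:\max_{m\le l}\Sigma_m-\Sigma_l\ge a\}.$$

Before each diffusion step, the absolute lag is at most $a$. A sequence of restarts between two diffusion steps takes it from above $a$ to at most $a$, and so lowers it. If the process has not stopped after diffusion step $l$, its absolute lag is therefore positive and at most $a+\Sigma_l-\Sigma_m$ for every $m<l$. It follows that $N\le N^*$.

By Lévy's theorem, the running maximum of a Brownian motion minus its current value is a reflected Brownian motion. Donsker's theorem then gives $\sigma^2N^*/a^2\Rightarrow16\vartheta$. In each block of $\lceil a^2\rceil$ steps, the walk falls by $a$ with probability bounded below. Hence $N^*/a^2$ has uniformly exponential tails. The convergence thus also holds in Wasserstein-1 distance, and $\mathbb EN=O(D^2)$.

**Step 3 (Number of restarts).** By Markov's inequality, $H\le(1+\gamma)D$ with probability at least $\gamma/(1+\gamma)$. In that case the new absolute lag is at most $(\frac12+\gamma)D+1$. From there, by Donsker's theorem, the walk reaches or crosses zero before exceeding $a$ with probability at least

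$$\frac{\gamma}{1/2+2\gamma}-o(1).$$

For large $D$, each restart is thus the last with conditional probability at least $\gamma^2/2$. Hence $\mathbb ER^2=O(1)$.

**Step 4 (The final term).** Let $Z^*$ be the largest $|Z|$ among the diffusion steps performed, or zero if there are none. Wald's identity gives $\mathbb E(Z^*)^4\le\mathbb EN\,\mathbb EZ^4=O(D^2)$. The final absolute lag is at most $Z^*$, so its mean is $O(\sqrt D)$.

By Thm. 1 and Eq. 5, $\mathrm{sp}(u_i)=O(D+\bar\varepsilon D^2)$ for all $i$. The operator $\bar L$ has gain zero, so $\|\bar Lu-u\|_\infty\le\mathrm{sp}(\bar Lu-u)$. Eq. 8 holds for $(\bar L,u)$ with bias $0$, at all integer times. Taking $k=\lceil D^{4/3}\rceil$ gives

$$\sup_i\|u_{i+1}-u_i\|_\infty=O(D^{1/3}+\bar\varepsilon D^{4/3}).$$

Therefore $\mathbb E\psi(I_{\rm end},K_{\rm end})=O(D^{5/6}+\bar\varepsilon D^{11/6})$.

**Step 5 (Elapsed time).** A restart lowers $I$ by at most $d$ plus the current absolute lag. That lag is zero initially, at most $a+Z^*$ after a diffusion step, and at most $H+d$ after a restart. The expected total decrease of $I$ during restarts is thus at most

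$$\mathbb E[R(a+Z^*+2d)]+D\,\mathbb ER=O(D),$$

where we used the Cauchy–Schwarz inequality for $\mathbb E[RZ^*]$. For the diffusion steps, Wald's second identity gives

$$\mathbb E\Big(\sum_{l\le N}(X_l-n\tau)\Big)^2=\mathbb EN\,\mathrm{Var}X=O(D^2).$$

Hence $\mathbb E|\Theta-n\tau N|=O(D)$.

**Step 6 (Gathering the terms).** Let $F(x)=\int_0^x\varepsilon_{j-1-\lfloor y\rfloor}\,dy$. This function is nondecreasing and $\bar\varepsilon$-Lipschitz, and $F(\Theta)=\Lambda(j-\Theta,j)$. By Lem. 4,

$$\frac{16n\tau a^2}{\sigma^2}\le\kappa W,\qquad\text{where }\kappa=\frac{(1+4\gamma)^2}{1-\gamma}.$$

Steps 2 and 5 give

$$\mathbb EF(\Theta)\le\mathbb EF(\kappa W\vartheta)+o(\bar\varepsilon W)\le\mathbb EF(W\vartheta)+\frac{\kappa-1}{16}\bar\varepsilon W+o(\bar\varepsilon W).$$

Since $\Phi$ is nonincreasing,

$$\mathbb EF(W\vartheta)=\int_0^\infty\varepsilon_{j-1-\lfloor y\rfloor}\Phi(y/W)\,dy\le\sum_{i<j}\varepsilon_{j-1-i}\Phi(i/W).$$

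Insert these bounds and those of Steps 3 and 4 into Eq. 10, and apply Eq. 5. Choosing $\gamma$ small and then $D_0$ large proves the upper bound.

**Step 7 (Lower bound).** Use the cycle of Eq. 9 with $S=2\lfloor qD/2\rfloor$ states. Let $\chi$ be the 1-periodic function equal to $1$ on $[-\frac14,\frac14)$ and to $-1$ on $[\frac14,\frac34)$. Fix $M>0$. For $i\le MW$, set

$$e_{j-1-i}(s)=\tfrac12\varepsilon_{j-1-i}\,\chi\big((s-qi)/S\big),$$

and set the other errors to zero. Since $\chi(x+\frac12)=-\chi(x)$,

$$v_j(0)-v_j(S/2)=\sum_{i\le MW}\varepsilon_{j-1-i}\,\mathbb E\chi\big((N_i-qi)/S\big).$$

Let $\xi$ be a standard Brownian motion. If $i/W\to t\in[0,M]$, then $(N_i-qi)/S\Rightarrow\xi_t$, and $\chi$ is almost surely continuous at $\xi_t$. Moreover $\mathbb E\chi(\xi_t)=\Phi(t)$. Indeed, $\chi(\xi_t)=1$ before $\vartheta$, and after $\vartheta$ its conditional mean is zero by symmetry about $\pm\frac14$.

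By compactness of $[0,M]$, the expectations above equal $\Phi(i/W)+o(1)$ uniformly in $i\le MW$. Choose $M$ so that $\sum_{i>MW}\Phi(i/W)\le\delta W/2$ for large $D$. The lower bound follows. ∎

## D Proof of Theorem 3

The first claim is Eq. 7. For the second, define models $M_\kappa$, for $0\le\kappa\le1/4$, on the states $1,2,3,4$.

| Option | Rate | Mean duration |
|---|---|---|
| $1\to2$ | $1$ | $2U$ |
| $2\to3$ | $1/2$ | $2U$ |
| $3\to4$ | $0$ | $2U$ |
| $4\to1$ | $0$ | $2(U+V)$ |
| $2\to2$ | $1/2$ | $2U$ |
| $4\to4$ | $1/2+\kappa$ | $2U$ |

All of them satisfy Asm. 1 with $\tau=2$ and $D=8U+2V$.

**Step 1 (The bias for $\kappa>0$).** The gain is $1/2+\kappa$, so the loop at state 2 does not attain the maximum in the optimality equation. With $h(4)=0$, the equations at states 3, 2 and 1 force

$$h(3)=-(1+2\kappa)U,\qquad h(2)=-(1+4\kappa)U,\qquad h(1)=-6\kappa U.$$

Thus $\mathrm{sp}(h)=(1+4\kappa)U$.

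**Step 2 (A run on $M_0$).** Let $x_j=\min\{(1-\eta)\Lambda(0,j),V\}$. At iteration $j$, add $(x_{j+1}-x_j)/2$ to the option values at states 1 and 2, and subtract it at states 3 and 4. Answer all additional requests exactly. By induction, up to a constant vector,

$$v_j=(x_j+y_j,\ x_j,\ -y_j,\ 0),\qquad y_0=0,\quad y_{j+1}=y_j+\frac12-\frac{y_j}{2U}.$$

Indeed, $0\le y_j\le U$ and $0\le x_j\le V$, so the loops attain the maximum at states 2 and 4.

The residual has span $1-y_j/U$. The rule therefore returns an index $J$ with $y_J\ge(1-\eta)U$, which gives $\mathrm{sp}(v_J)\ge2(1-\eta)U+x_J$.

**Step 3 (Change of model).** The rule saw finitely many values, each with an error strictly inside its allowed range. Passing from $M_0$ to $M_\kappa$ changes any option value by at most $\kappa$. For small enough $\kappa\in(0,\eta/4]$, the same answers are admissible for $M_\kappa$, and the rule returns the same $v_J$. ∎

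## E Proof of Theorem 4

Let $n_l$ count the executions of $o_l$ among the first $n$ decisions. Then $|n_1-n_2|\le1$, so

$$\Delta(n)=\tfrac34n-\tfrac32n_1-\tfrac12n_3=\tfrac14n_3+O(1).$$

Every episode is finite, since some primitive count eventually doubles.

**Step 1 (Option $o_3$ is executed infinitely often).** Suppose not. Then the counts of $o_1$, $o_2$ and all four primitive pairs grow linearly, so their confidence widths tend to zero. All their empirical estimates are exact, because the MDP is deterministic. The optimistic gain of the policy $(o_1,o_2)$ thus tends to $3/8$.

The count of $o_3$ stays bounded, while the logarithmic factor in [1, Eq. 6b] diverges. Its confidence set therefore eventually allows a sure exit to $y$. With that exit, the policy $(o_1,o_3)$ has gain $(\frac32+\frac12)/4=\frac12$. All late episodes then select $o_3$ in $z$, a contradiction.

**Step 2 (Each retrial is long).** Consider an episode that starts after $n$ decisions and executes $o_3$. It executes $o_1$ at most once, and then repeats $o_3$ until it ends. Option $o_3$ uses only the action in $z$ and the pair $(x,a_z)$. At the start of the episode, their counts are $n_2+n_3$ and $n_1+n_3$, up to one. Both are at least $n/2-O(1)$.

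Neither count doubles before $o_3$ has been executed $n/2-O(1)$ times. At that moment, $3n+O(1)$ primitive steps have elapsed and the regret is at least $n/8-O(1)$. By Step 1 this happens for arbitrarily large $n$, which gives $\limsup_n\Delta(n)/T_n\ge1/24$. ∎
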